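# Classification of the Null Models for Interaction That Survive Surrogate Factors and Disease Subtypes

Claude

*Autonomous unpublished manuscript*

**Summary.** A test for interaction depends above all on its null hypothesis. Yu et al. (2015) proposed the Asymmetric Independence Model (AIM) because, unlike logistic regression, it keeps its form under missing factors, surrogate factors and disease subtypes. They left open which other nulls have this property, and whether any does when the factors are dependent. We answer both questions, for every positive joint distribution of finite-valued factors and with no link function or parametric form assumed. For a binary disease, the robust nulls defined by analytic equations are exactly the models that partition the factors into independent pathways, with dependent factors in the same pathway. Every other robust null fills an open part of one of these models. Thus AIM is the only robust main-effects model, no equation for the absence of three-way interaction is robust, and no change of scale repairs the effect of dependence. This is one case of a theorem that also covers survival, ordinal and quantitative outcomes. For quantitative traits the robust models correspond to integer-valued diversities, and a Steiner tree gives the first cumulant in which a spurious interaction can occur. Finally, we show that surrogates alone force the algebraic structure used in the theorem, and that only the vacuous null survives both subtypes and case-control sampling.

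# 1 Introduction

Whether two risk factors interact depends on what their joint effect is expected to be when they do not. Additive, multiplicative, logistic and probit baselines give different answers, and the choice among them has been debated for decades (Berrington(2007)).

Yu, Miller, Langefeld, Herrington and Wang (Yu(2015)) offered an objective criterion. In a real study some causes are unmeasured, others are measured through surrogates, and the disease is a union of subtypes. None of these circumstances is a biological interaction, so none should turn a table that satisfies the null into one that violates it. They showed that logistic regression (LR) fails this criterion. They also showed that, for independent factors, it is met by AIM:

$$P(C=0\mid x)=\prod_{i=1}^N q_i(x_i).$$

Here $C=1$ denotes disease and $x=(x_1,\dots,x_N)$ lists the factor levels.

**Questions Left Open by AIM**

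A criterion settles the choice of null only when we know every null that meets it. Four questions remain.

1. Is AIM the only robust null, or one of many?
2. Which richer hypotheses, such as "only pairwise interactions", can be tested robustly?
3. Simulations in Section 3.1.5 of (Yu(2015)) show that AIM loses validity when correlated factors are misclassified. Can another null do better?
4. What takes the place of AIM for other types of outcome?

**Approach of This Paper**

We treat a null hypothesis as an arbitrary set of tables. We ask only that it allow single-factor effects, subtypes, and slight misclassification. Theorem 1 shows that every such set is a full-dimensional part of exactly one model from an explicit list, and that every model on the list is robust. Section 3 reads off the answers to the four questions. Section 4 examines what happens when a requirement is removed or added. All proofs are in Section 7.

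# 2 Robust Null Models

**Outcomes and Subtypes**

We describe the law of an outcome by a summary that is linear in the law and multiplies when independent subtypes are combined. There are three main examples.

| Outcome | Subtypes combine by | Summary | Algebra $A$ | Ideal $\mathfrak m$ |
|---|---|---|---|---|
| Binary disease $C$ | logical OR | $q=P(C=0)$ | $\mathbb R$ | $A$ |
| Event time $\tau$ | minimum | $(P(\tau>t_j))_{j\le m}$ | $\mathbb R^m$ | $A$ |
| Quantitative trait $Y$ | sum | $\sum_{j=0}^k E[Y^j]\,t^j/j!$ | $\mathbb R[t]/(t^{k+1})$ | $(t)$ |

Ordinal severity combined by the maximum is the second example with the order reversed.

**Assumption 1:** $A$ is a finite-dimensional commutative associative real algebra with unit $1$, and $\mathfrak m$ is an ideal of $A$. The exponential maps $\mathfrak m$ bijectively onto a convex open subset $G$ of $1+\mathfrak m$, with real-analytic inverse $\log$. The admissible summaries form a nonempty convex open set $P\subseteq G$ that is closed under multiplication.

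In the first example $P=(0,1)$, and in the second $P=\{1>s_1>\dots>s_m>0\}$. In the third, $G=1+\mathfrak m$ and $P$ is the interior of the set of all moment vectors. The logarithm is then the truncated cumulant series $\sum_{j=1}^k\kappa_jt^j/j!$.

**Factors and Surrogates**

Factor $X_i$ takes values in a finite set $\mathcal X_i$ with $L_i\ge2$ levels. Put $\mathcal X=\prod_i\mathcal X_i$ and $[N]=\{1,\dots,N\}$. A *table* is a function $T:\mathcal X\to P$, giving the summary of the outcome at each combination of levels. Products and logarithms of tables are taken entrywise.

**Assumption 2:** The factors have a fixed joint law $\pi>0$ on $\mathcal X$. Given the factors, the surrogates $X_1',\dots,X_N'$ are independent of each other and of the outcome, and the law of $X_i'$ on $\mathcal X_i$ depends only on $X_i$.

Write $w_i(y_i,x_i)=P(X_i'=y_i\mid X_i=x_i)$. By Bayes' rule, the table seen through the surrogates is

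$$(M_wT)(y)=\frac{\sum_x T(x)\,\pi(x)\prod_i w_i(y_i,x_i)}{\sum_x \pi(x)\prod_i w_i(y_i,x_i)}. \tag{1}$$

This formula makes sense on the set $\mathcal W$ of all tuples of nonnegative square matrices with no zero row. A matrix $w_i$ with equal entries represents a missing factor.

Call $i$ and $j$ *adjacent* if some odds ratio between $X_i$ and $X_j$, conditional on the values of all other factors, differs from $1$. The connected components of this graph are the *dependence classes*. They form the finest partition of the factors into mutually independent groups. For $S\subseteq[N]$, let $\bar S$ be the union of the classes that meet $S$.

**Robustness**

A *null* is any set $\mathcal N$ of tables. It is *robust* if it has the following three properties.

- **(R1) Main effects.** Every table that depends on at most one factor belongs to $\mathcal N$.
- **(R2) Subtypes.** If $T,T'\in\mathcal N$, then $TT'\in\mathcal N$.
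- **(R3) Surrogates.** For each $T\in\mathcal N$ there is $\delta>0$ such that $M_wT\in\mathcal N$ whenever all misclassification probabilities are below $\delta$.

Property (R3) concerns a single law $\pi$ and arbitrarily small errors. We do not assume closure under missing factors.

**Interaction Schemes**

For $H:\mathcal X\to\mathfrak m$, $S\subseteq[N]$ and $x,z\in\mathcal X$, the usual $S$-fold interaction contrast is

$$\Delta_SH(x,z)=\sum_{R\subseteq S}(-1)^{|S\setminus R|}H(x_R,z_{-R}).$$

Here $(x_R,z_{-R})$ agrees with $x$ on $R$ and with $z$ elsewhere.

A *scheme* is a family $I=(I_S)_{S\subseteq[N]}$ of linear subspaces of $\mathfrak m$ such that:

- **(D1)** $I_S=\mathfrak m$ if $|S|\le1$;
- **(D2)** $I_S\subseteq I_R$ if $R\subseteq S$;
- **(D3)** $I_SI_R\subseteq I_{S\cup R}$ if $S\cap R\neq\emptyset$;
- **(D4)** $I_S=I_{\bar S}$.

The subspace $I_S$ specifies which features of the outcome may show an interaction among the factors in $S$. Define

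$$V(I)=\{H:\ \Delta_SH(x,z)\in I_S\text{ for all }S,x,z\},\qquad \mathcal M(I)=\{T:\ \log T\in V(I)\}.$$

The logarithm identifies $\mathcal M(I)$ with an open subset of the vector space $V(I)$, whose dimension is $\sum_S\dim I_S\prod_{i\in S}(L_i-1)$.

**Classification of Robust Nulls**

**Theorem 1: Under Assumptions 1 and 2, the following statements hold.**

**(a)** Every $\mathcal M(I)$ is robust. It is closed under $M_w$ for every $w\in\mathcal W$, including missing factors. Distinct schemes give distinct models.

**(b)** For every robust null $\mathcal N$ there is exactly one scheme $I$ such that $\mathcal N\subseteq\mathcal M(I)$ and $\mathcal N$ has nonempty interior in $\mathcal M(I)$.

**(c)** If this $\mathcal N$ is the common zero set of real-analytic functions on $P^{\mathcal X}$, then $\mathcal N=\mathcal M(I)$.

**(d)** Suppose instead that $\mathcal N$ is invariant under relabeling the levels of each factor. Then for every $T\in\mathcal M(I)$ there is a constant $b\in P$ with $bT\in\mathcal N$.

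*Proof:* See Appendices A–C.

*Comments:*

1) By (a) and (c), the robust nulls defined by analytic equations are exactly the models $\mathcal M(I)$. Any other such null that allows main effects is broken by two subtypes or by arbitrarily slight misclassification. A consistent test of it then reports an interaction with probability tending to one.

2) Part (b) has no regularity hypothesis. It determines the equality constraints, and hence the degrees of freedom, of every robust null.

3) The constant $b$ in (d) is a sporadic subtype that affects everyone equally. So a robust null that depends neither on the coding of levels nor on this background is again exactly $\mathcal M(I)$.

4) Part (b) cannot be strengthened to equality in general. For two independent binary factors, the convex hull of the AIM tables is robust and is larger than AIM. Yet its risks obey $p_{11}\le p_{10}+p_{01}$, the inequality familiar from sufficient-cause theory (VanderWeele(2007)). We do not classify such inequality constraints.

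# 3 Consequences for Three Types of Outcome

The corollaries in this section are proved in Appendix D.

## 3.1 Binary disease

Call a partition $\Pi$ of $[N]$ *admissible* if each block is a union of dependence classes. Its *pathway model* $\mathcal M(\Pi)$ consists of the tables

$$q(x)=\prod_{B\in\Pi}q_B(x_B).$$

Factors interact freely within a pathway, and a person is healthy when no pathway causes disease. AIM is the model of the partition into single factors.

**Corollary 1: For a binary disease, the models $\mathcal M(I)$ are exactly the pathway models of admissible partitions.** Moreover, every robust null $\mathcal N$ has the following properties.

**(i)** $\mathcal N$ contains AIM. If the factors are independent, then either $\mathcal N$ equals AIM or it contains an open subset of a pathway model of strictly larger dimension.

**(ii)** Join $i$ and $j$ if they are adjacent, or if $\mathcal N$ contains every table that depends only on $(x_i,x_j)$. If the resulting graph is connected, then $\mathcal N$ contains an open subset of $(0,1)^{\mathcal X}$.

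**(iii)** There are $\varepsilon_0>0$ and an admissible partition $\Pi_0$ with the following property. For every $\varepsilon\le\varepsilon_0$, the tables of $\mathcal N$ with all risks below $\varepsilon$ lie in $\mathcal M(\Pi_0)$ and have nonempty interior in it.

*Comments:*

1) Part (i) answers Question 1. AIM is the only smoothly parametrized robust null with at most $1+\sum_i(L_i-1)$ parameters. For two independent factors, it is the only robust null of Lebesgue measure zero.

2) Part (ii) answers Question 2. "No three-way interaction" allows all two-factor tables, so it is not robust on any scale. Neither is "no interaction between $X_1$ and $X_2$ at any level of $X_3$". What equality constraints can test robustly is the partition into pathways.

3) Part (ii) also answers Question 3. If two factors are dependent, however weakly, no robust null for their table imposes an equality constraint. The failure observed in (Yu(2015)) therefore cannot be cured by replacing AIM. Dependent factors must be placed in one pathway, and part (a) shows that this suffices.

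4) Combining many subtypes raises prevalence. Part (iii) shows that the classification is not caused by this, since it also holds among arbitrarily rare diseases.

## 3.2 Survival and ordinal outcomes

**Corollary 2: For event times observed at $t_1<\dots<t_m$, a model $\mathcal M(I)$ is a choice of one admissible partition $\Pi_j$ for each time.** The model requires $P(\tau>t_j\mid x)$ to factor along $\Pi_j$.

For independent factors, the smallest of these models makes the cumulative hazard additive at every time. This is the additive hazards model of (Aalen(1989)).

## 3.3 Quantitative traits

For quantitative traits the list is much richer. A *diversity* on a finite set (Bryant(2012)) is a nonnegative function $\delta$ of its subsets that vanishes exactly on sets with at most one element and satisfies

$$\delta(S\cup S')\le\delta(S\cup R)+\delta(R\cup S')\qquad\text{whenever }R\ne\emptyset.$$

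It extends the notion of a metric from pairs to sets.

**Corollary 3: For a trait described by its first $k$ moments, the models $\mathcal M(I)$ correspond bijectively to the integer-valued diversities $\delta\le k+1$ on the set of dependence classes.** Let $d(S)$ be the larger of $1$ and the diversity of the classes that meet $S$. The model states that every $S$-fold contrast of the cumulant $\kappa_j$ vanishes when $j<d(S)$.

Suppose further that the factors are independent. Let $\mathcal H$ be a family of subsets of $[N]$ that includes all singletons. For nonempty $S$, let $d_{\mathcal H}(S)$ be the least size of a connected subfamily of $\mathcal H$ covering $S$, capped at $k+1$. It equals $k+1$ if there is no such subfamily. Then $d_{\mathcal H}$ defines a robust model. Every robust null that contains, for each $R\in\mathcal H$, all tables depending only on $x_R$ has $d\le d_{\mathcal H}$.

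*Comments:*

1) Think of $\mathcal H$ as the list of true interactions, so that $d_{\mathcal H}(S)$ is the size of a Steiner tree for $S$. Surrogates, missing factors and subtypes never create an $S$-fold interaction in a cumulant of lower order. From that order on, no robust null can exclude one.

2) As an illustration, let $Y=\sum_{j=1}^rX_jX_{j+1}$ with independent uniform signs $X_j$, and let $X_2,\dots,X_r$ be missing. Then
$$\log E[e^{tY}\mid X_1,X_{r+1}]=r\log\cosh t+\log(1+X_1X_{r+1}\tanh^rt).$$
The two end factors first interact in $\kappa_r$, as the corollary predicts.

3) The difference from Section 3.1 comes from (D3). Here a product of two interactions moves to a higher cumulant. For a binary disease it has nowhere to move, so overlapping interactions merge into one pathway.

# 4 Removing or Adding a Requirement

**Surrogates Alone Force an Algebra**

Theorem 1 takes its product from the way subtypes combine. We now drop subtypes and assume no product or scale at all.

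Let $E$ be the affine space of vectors indexed by a finite set of outcomes and summing to one, and let $A$ be its linear span. Let $\mathcal N$ be a set of $3\times3$ tables whose entries are probability vectors in $E$. Rows and columns are indexed by $0,1,2$, as for two genotypes. Consider two conditions.

- **(B1)** $\mathcal N$ is closed under transposition and under $T\mapsto KT$ for every stochastic matrix $K$.
- **(B2)** A member of $\mathcal N$ is determined by its first row and column. For some nonempty convex open $W\subseteq E$, every choice of first row and column with entries in $W$ occurs.

Condition (B1) expresses symmetry and robustness to surrogates of independent factors. Condition (B2) says that the null predicts joint effects from separate effects.

**Theorem 2: Under (B1) and (B2), each $e\in W$ is the unit of a commutative associative bilinear product on $A$ that preserves $E$ and describes $\mathcal N$ near $e$.** Precisely, a table with entries sufficiently close to $e$ belongs to $\mathcal N$ if and only if $T_{ij}T_{00}=T_{i0}T_{0j}$ for all $i,j$.

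*Proof:* See Appendix E.

For a binary outcome the product has the form $(e+u)(e+v)=e+u+v+\gamma uv$ in the risk coordinate. So locally either the risk $p$ is additive, or $p-c$ is multiplicative for some constant $c$. The multiplicative model has $c=0$. Subtypes select $c=1$, which is AIM.

**Case-Control Sampling Cannot Be Added**

Case-control sampling multiplies all disease odds by an unknown positive constant. LR is invariant under this operation (Prentice(1979)). One might hope for a null that has the invariances of both LR and AIM.

**Theorem 3: Suppose that a null for a binary disease satisfies (R1) and (R2) and is invariant under multiplying all odds by any positive constant. Then it contains every table.**

*Proof:* See Appendix F.

A robust analysis of case-control data must therefore carry the sampling constant as a parameter. If the sampled odds are $o=c(1/q-1)$, then a pathway model states that $o+c$ factors along $\Pi$. For two binary factors, AIM becomes

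$$o_{11}=o_{10}+o_{01}-o_{00}+\frac{(o_{10}-o_{00})(o_{01}-o_{00})}{o_{00}+c}.$$

This moves from multiplicative odds as $c\to0$ to additive odds as $c\to\infty$. Fitting AIM directly to the sampled table, as in (Yu(2015)), corresponds to $c=1$.

# 5 Related Work and Discussion

The product form of AIM is known as independent action (Bliss(1939)), (Weinberg(1986)) and as the noisy-OR (Pearl(1988)). It is the point null of (Berzuini(2016)), who also study a one-sided version under unobserved variables and dichotomization. It is derived from a model of independent pathways in (Fernández-de-Cossio(2017)). These works and (Yu(2015)) start from a particular model and establish its properties. Theorem 1 starts from the properties and finds all the models.

The closest earlier converse is that of (Gail(1984)). Among regressions with a smooth scalar link, only linear and exponential responses leave an effect unchanged when an independent covariate is omitted. The binary case of Theorem 2 recovers the same family without assuming a link or smoothness. Theorem 1 is not restricted to link models or main effects, and it allows dependent factors and vector summaries.

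It has long been known that misclassification can create apparent effect modification (Greenland(1980)). In genetics, the effect of imperfect linkage disequilibrium is called phantom epistasis (de los Campos(2019)). That literature exhibits the bias in particular models. Corollary 1 shows that no equality-constrained model with the other two robustness properties avoids it.

A related classification arises in counting complexity. It is shown in (Bulatov(2013)) that one function that is not log-supermodular, together with all unary weights, generates all nonnegative functions of Boolean variables. This resembles Theorem 1(d) in the binary case. That setting permits free rescaling, limits and any number of hidden variables, none of which is available here.

Several proof ideas are borrowed. Lemma 1 is an accessibility argument of the kind used in control theory (Sussmann(1972)). The role of overlapping sets in Appendix A reflects the classical expansion of cumulants over connected clusters (Leonov(1959)). Associativity in Theorem 2 comes from the Reidemeister closure condition of web geometry. The use of one subtype per cell in Theorem 3 follows the universal approximation argument for restricted Boltzmann machines (Le Roux(2008)).

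Our results concern finitely many levels, finite-dimensional summaries, and independent nondifferential errors. They leave room for robust tests based on inequalities, such as those of (VanderWeele(2007)).

# 6 Conclusions

Robustness to surrogates and subtypes determines the scale on which interaction should be measured, namely the logarithm of the summary that multiplies across subtypes. It also determines which equations can be tested on that scale. For a binary disease these are the partitions into independent pathways, and AIM is the finest. For survival data there is one partition per time, and for quantitative traits there is a diversity that orders interactions by cumulant. Dependence between factors removes every robust equality constraint within a dependence class. Case-control sampling has to be modeled explicitly.

# 7 Supplementary

**Appendix A: Every Scheme Gives a Robust Model**

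For fixed $z$, Möbius inversion gives

$$H(x)=\sum_S\Delta_SH(x,z), \tag{2}$$

and the term indexed by $S$ depends only on $x_S$. Also, $\Delta_S$ annihilates any function that does not depend on some factor in $S$. Hence, for any family of subspaces satisfying (D2),

$$V(I)=\Big\{\sum_Sh_S(x_S):\ h_S\text{ takes values in }I_S\Big\}. \tag{3}$$

If $z'$ differs from $z$ in every coordinate, the function $a\,\mathbf 1[x_S=z_S]$ has $S$-fold contrast $a$ at $(z,z')$. So $I_S$ is the set of all $S$-fold contrasts of members of $V(I)$. Since $\log\mathcal M(I)$ is a nonempty open subset of $V(I)$, the model determines the scheme.

If $S$ meets two dependence classes, it contains a nonadjacent pair, so $\Delta_S\log\pi=0$. By (2), the classes are mutually independent. Conversely, factors in independent groups are never adjacent, so no finer partition has this property.

Properties (R1) and (R2) for $\mathcal M(I)$ are immediate. By independence of the classes, $M_w$ is a composition of operators $M_K$, one for each class $K$. Each has the form

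$$(M_KT)(x)=\sum_{x_K'}k(x_K,x_K')\,T(x_K',x_{-K})$$

with $k$ a stochastic matrix. These operators preserve $P^{\mathcal X}$ and $G^{\mathcal X}$, by convexity.

Fix $K$. Let $B\subseteq V(I)$ be the space of sums in (3) that use only sets $S\supseteq K$. It is closed under $M_K$. By (D3) it is closed under entrywise products.

If $S$ meets $K$, then $I_S=I_{S\cup K}$ by (D2) and (D4). So each $H\in V(I)$ can be written as $H'+H''$, where $H'\in V(I)$ does not depend on $x_K$ and $H''\in B$. Then

$$\log M_Ke^H=H'+\log M_Ke^{H''}.$$

For small $H''\in B$, the power series of $\exp$ and $\log$ show that the last term lies in $B$. That term is analytic in $H''$, so it lies in $B$ for every $H''\in B$. Thus $M_K$ preserves $\mathcal M(I)$, and so does $M_w$. This proves Theorem 1(a).

Q.E.D.

**Appendix B: Three Lemmas**

For $H\in\mathfrak m^{\mathcal X}$ and $w\in\mathcal W$, put $\Psi_w(H)=\log M_we^H$. This is analytic in $H$. As a function of $w$, it is continuous on $\mathcal W$ and analytic on the dense connected open set $\mathcal W^+$ of tuples with positive entries. Therefore:

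$(*)$ If $\lambda$ is a linear functional and $w\mapsto\lambda(\Psi_w(H))$ is constant on a nonempty open subset of $\mathcal W^+$, then it is constant on $\mathcal W$.

Let $\mathcal N$ be robust, and let $V$ be the linear span of $\log\mathcal N$. Since $\log P$ is open in $\mathfrak m$, (R1) shows that $V$ contains every $\mathfrak m$-valued function of at most one factor.

Multiplying a row of $w_i$ by a positive number does not change (1). If $w_i$ is close to the identity, the system $\sum_yc_yw_i(y,x)=1$ has a solution with every $c_y$ close to $1$. So $w_i$ can be rescaled to a measurement with small error probabilities. By (R3), each $T\in\mathcal N$ therefore has an open ball $U_T\subseteq\mathcal W^+$ such that $M_wT\in\mathcal N$ for all $w\in U_T$.

*Lemma 1:* The set $\log\mathcal N$ has nonempty interior in $V$.

*Proof:* Put $\varphi_T(w)=\log M_wT$. Let $V_0$ be spanned by the constant functions and by all first partial derivatives of $\varphi_T$ at points of $U_T$, for $T\in\mathcal N$. Clearly $V_0\subseteq V$.

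Suppose that a linear functional $\lambda$ vanishes on $V_0$. Then $\lambda\circ\varphi_T$ is constant on $U_T$, and by $(*)$ it is constant on $\mathcal W$. At the identity matrices its value is $\lambda(\log T)$. At the all-ones matrices $M_wT$ is a constant table, so its value is $0$. Hence $\lambda$ vanishes on $V$, and $V_0=V$.

We can therefore choose $r\le\dim V$ tables $T_j\in\mathcal N$ and points $u^j\in U_{T_j}$ so that the constants and the partial derivatives of $\varphi_{T_j}$ at $u^j$ span $V$. Consider the map

$$(b,w^1,\dots,w^r)\mapsto\log b+\sum_{j=1}^r\varphi_{T_j}(w^j),\qquad b\in P,\ w^j\in U_{T_j}. \tag{4}$$

By (R1)–(R3) it takes values in $\log\mathcal N$. Its derivative at $(b,u^1,\dots,u^r)$ maps onto $V$. So its image contains an open subset of $V$. Q.E.D.

*Lemma 2:* $\Psi_w(V)\subseteq V$ for every $w\in\mathcal W$.

*Proof:* Let $\lambda$ vanish on $V$. For $T\in\mathcal N$, we have $\lambda(\Psi_w(\log T))=0$ on $U_T$, and hence on $\mathcal W$ by $(*)$. Now fix $w$. The analytic function $H\mapsto\lambda(\Psi_w(H))$ on $V$ vanishes on $\log\mathcal N$, which has nonempty interior. So it vanishes on $V$. Q.E.D.

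*Lemma 3:* Let $V\subseteq\mathfrak m^{\mathcal X}$ be a linear subspace that contains all functions of at most one factor and is preserved by every $\Psi_w$. Then $V=V(I)$ for a scheme $I$.

*Proof:* Define

$$I_S=\{a\in\mathfrak m:\ af\in V\text{ for every real function }f\text{ of }x_S\}.$$

These subspaces satisfy (D1) and (D2), and $V(I)\subseteq V$ by (3).

*Step 1: $V\subseteq V(I)$.* For any maps $\sigma_i:\mathcal X_i\to\mathcal X_i$, the choice $w_i(y,x)=\mathbf 1[x=\sigma_i(y)]$ gives $\Psi_w(H)=H\circ\sigma$. So $V$ is closed under these substitutions.

Let $H\in V$, let $a=\Delta_SH(x,z)$, and fix $y\in\mathcal X$. For $R\subseteq S$ define $\sigma^R$ as follows. If $i\in R$, then $\sigma^R_i$ sends $y_i$ to $x_i$ and every other level to $z_i$. If $i\notin R$, it sends every level to $z_i$. Then, for all $v\in\mathcal X$,

$$\sum_{R\subseteq S}(-1)^{|S\setminus R|}H(\sigma^R(v))=a\,\mathbf 1[v_S=y_S].$$

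Indeed, when $v_S=y_S$ the sum is the definition of $a$. When $v_i\ne y_i$ for some $i\in S$, the terms with and without $i$ cancel in pairs.

The left side, as a function of $v$, belongs to $V$. As $y$ varies, the indicators span all functions of $v_S$. Hence $a\in I_S$, and $V=V(I)$.

*Step 2: Merging two levels.* Fix a factor $i$ and two of its levels $\alpha\ne\alpha'$. Let all the matrices $w_j$ be identities, except for the one extra entry $w_i(\alpha,\alpha')=1$. Put

$$\theta(x)=\frac{\pi(\alpha,x_{-i})}{\pi(\alpha,x_{-i})+\pi(\alpha',x_{-i})}\in(0,1).$$

Suppose $H\in V$ vanishes whenever $x_i\ne\alpha$. Then (1) gives

$$\Psi_w(sH)=\log\big(1+\theta(e^{sH}-1)\big)=s\,\theta H+\tfrac{s^2}{2}\,\theta(1-\theta)H^2+O(s^3).$$

This curve lies in $V$, so its Taylor coefficients do too. By polarization, for any two such functions $H$ and $H'$,

$$\theta H\in V,\qquad \theta(1-\theta)HH'\in V. \tag{5}$$

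*Step 3: (D3).* Let $a\in I_S$, $b\in I_R$ and $i\in S\cap R$. Choose $z$ with $z_i=\alpha$, and choose $z'$ differing from $z$ in every coordinate. Apply (5) to $H=a\,\mathbf 1[x_S=z_S]$ and $H'=b\,\mathbf 1[x_R=z_R]$.

In the $(S\cup R)$-fold contrast of $\theta(1-\theta)HH'$ at $(z,z')$, only one term survives. It is a positive multiple of $ab$. By Step 1, $ab\in I_{S\cup R}$.

*Step 4: (D4).* Let $a\in I_S$, and suppose that $i\in S$ is adjacent to $j\notin S$. By adjacency, we can choose $\alpha$, $\alpha'$, a point $z$ with $z_i=\alpha$, and a level $\beta$ of factor $j$ so that $\theta(z)\neq\theta(\beta,z_{-j})$.

Let $z'$ differ from $z$ at every coordinate in $S$, have $z'_j=\beta$, and agree with $z$ elsewhere. For $H=a\,\mathbf 1[x_S=z_S]$,

$$\Delta_{S\cup\{j\}}(\theta H)(z,z')=\big(\theta(z)-\theta(\beta,z_{-j})\big)\,a.$$

By (5) and Step 1, $a\in I_{S\cup\{j\}}$. Repeating this along paths in the adjacency graph gives $I_S\subseteq I_{\bar S}$. The reverse inclusion is (D2). Q.E.D.

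**Appendix C: Proof of Theorem 1(b)–(d)**

**Part (b).** Lemmas 2 and 3 give $V=V(I)$ for a scheme $I$, so $\mathcal N\subseteq\mathcal M(I)$. Lemma 1 gives the nonempty interior. Any scheme $I'$ with these two properties has $V(I')=V$, so $I'=I$ by Appendix A.

**Part (c).** The analytic manifold $\mathcal M(I)$ is connected. To see this, move each $w_i$ linearly from the identity to the all-ones matrix. By part (a), this joins any $T\in\mathcal M(I)$ to a constant table within $\mathcal M(I)$, and the constant tables form a convex set. The functions defining $\mathcal N$ vanish on a nonempty open subset of $\mathcal M(I)$. They therefore vanish on all of it.

**Part (d).** Let $Q$ be the image of $\log\mathcal N$ in the quotient of $V$ by the constant functions. It is closed under addition by (R2), and it has nonempty interior by Lemma 1.

The relabelings $\sigma$ act transitively on $\mathcal X$, so $\sum_\sigma H\circ\sigma$ is constant for each $H\in\log\mathcal N$. In the quotient, $-H$ thus equals $\sum_{\sigma\ne\mathrm{id}}H\circ\sigma$, which belongs to $Q$. Hence $Q$ is a subgroup with nonempty interior, and it must be the whole quotient.

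For $T\in\mathcal M(I)$ there is consequently a constant $c\in\mathfrak m$ with $e^cT\in\mathcal N$. The set $\log P-\log P$ is an open subgroup of $\mathfrak m$, so it equals $\mathfrak m$. Write $c=\log b-\log b'$ with $b,b'\in P$. By (R1) and (R2), $bT=b'e^cT\in\mathcal N$.

Q.E.D.

**Appendix D: Proofs of the Corollaries**

We use two observations. Taking $R=\{i\}\subseteq S$ in (D3) gives $\mathfrak mI_S\subseteq I_S$. Also, if a robust null contains every table depending only on $x_R$, its scheme has $I_R=\mathfrak m$, because $\log P$ is open.

*Corollary 1.* Each $I_S$ is $0$ or $\mathbb R$. By (D1)–(D3), the sets with $I_S=\mathbb R$ include all singletons and are closed under subsets and under unions of overlapping members. The maximal such sets therefore form a partition. Condition (D4) says that it is admissible. Conversely, every admissible partition defines a scheme, and (3) identifies its model with $\mathcal M(\Pi)$.

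For (i), let $q=\prod_iq_i$ be an AIM table. Since $\prod_i\max q_i=\max q<1$, the factors $q_i$ can be rescaled to take values in $(0,1)$. So $q\in\mathcal N$ by (R1) and (R2). The rest follows from Theorem 1(b), since every other pathway model has larger dimension than AIM.

For (ii), every joined pair has $I_{\{i,j\}}=\mathbb R$, by (D4) or by the second observation. The partition thus has a single block, and Theorem 1(b) applies.

For (iii), let $\mathcal N_\varepsilon$ be the set of tables in $\mathcal N$ with all risks below $\varepsilon$. The span of $\log\mathcal N_\varepsilon$ can only shrink as $\varepsilon\downarrow0$. It therefore equals a fixed space $V$ for all $\varepsilon\le\varepsilon_0$, and $V$ contains all single-factor functions.

The operator $M_w$ does not increase the largest risk. Run the proof of Lemma 1 with the tables $T_j$ and the constant $b$ taken from $\mathcal N_{\varepsilon'}$, where $\varepsilon'=\varepsilon/(|\mathcal X|+1)$. Formula (4) combines at most $|\mathcal X|+1$ subtypes, so its image lies in $\log\mathcal N_\varepsilon$. Thus $\log\mathcal N_\varepsilon$ has nonempty interior in $V$. The proof of Lemma 2 now applies to $\mathcal N_\varepsilon$, and Lemma 3 supplies $\Pi_0$.

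*Corollary 2.* The ideals of $\mathbb R^m$ are its coordinate subspaces. Conditions (D1)–(D4) hold coordinate by coordinate, so Corollary 1 applies at each time.

*Corollary 3.* A subspace of $(t)$ that is stable under multiplication by $t$ is an ideal $(t^d)$ with $1\le d\le k+1$. Write $I_S=(t^{d(S)})$. Conditions (D1)–(D4) become:

- $d(S)=1$ for $|S|\le1$;
- $d$ is monotone;
- $d(S\cup R)\le d(S)+d(R)$ whenever $S\cap R\ne\emptyset$;
- $d(S)=d(\bar S)$.

By the last condition, $d$ is a function of sets of classes. Define $\delta=d$ on sets of two or more classes and $\delta=0$ otherwise. Then $\delta$ is monotone and subadditive on overlapping sets. These two properties imply the triangle inequality for diversities.

Conversely, every diversity has these two properties (Bryant(2012), Proposition 2.1). So $d=\max(1,\delta)$ satisfies the four conditions. The description of the model follows because $\log T$ is the cumulant series.

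Finally, $d_{\mathcal H}$ is monotone and equals $1$ on singletons; set $d_{\mathcal H}(\emptyset)=1$. It is subadditive on overlapping sets, because two connected families covering a common factor have a connected union. So it defines a scheme.

A robust null containing the stated tables has $d(R)=1$ for each $R\in\mathcal H$. Order a connected family so that each member meets the union of the earlier ones. Subadditivity and monotonicity then give $d\le d_{\mathcal H}$.

Q.E.D.

**Appendix E: Proof of Theorem 2**

By (B1), rows and columns may be permuted, duplicated and mixed. Any $2\times2$ subtable $\begin{pmatrix}a&c\\b&d\end{pmatrix}$ of a member of $\mathcal N$ thus extends, by duplicating its last row and column, to a member with first column $(a,b,b)$ and first row $(a,c,c)$. By (B2), $d$ is determined by $a,b,c$. We write $d=F(a,b,c)$, and $F$ is defined on all of $W^3$.

Transposition gives $F(a,b,c)=F(a,c,b)$, and duplicating a row gives $F(a,a,c)=c$. Take the member with first column $(a,b,b')$ and first row $(a,c,c)$, and mix its last two rows. For $0\le s\le1$ this gives

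$$F(a,\,sb+(1-s)b',\,c)=sF(a,b,c)+(1-s)F(a,b',c).$$

So $bc:=F(e,b,c)$ is affine in each argument on $W$. It extends to a commutative bilinear product on $A$ that has unit $e$ and maps $E\times E$ into $E$.

For $u,u',v,v'\in E$ near $e$, consider the member of $\mathcal N$ with first column $(e,u,u')$ and first row $(e,v,v')$. Its lower right $2\times2$ subtable shows that

$$F(uv,\,u'v,\,uv')=u'v'. \tag{6}$$

Let $a,b,c\in E$ be near $e$. Substituting $(u,u',v,v')=(e,a,b,bc)$ in (6) gives $F(b,ab,bc)=a(bc)$. Substituting $(b,ab,e,c)$ gives $F(b,ab,bc)=(ab)c$. A neighborhood of $e$ in $E$ spans $A$, so the product is associative.

Elements of $E$ near $e$ are invertible. Their inverses lie in $E$, because the sum of coordinates is multiplicative. Substituting $(a,b,e,a^{-1}c)$ in (6) gives $F(a,b,c)=ba^{-1}c$. By (B2), a table near $e$ belongs to $\mathcal N$ exactly when $T_{ij}=F(T_{00},T_{i0},T_{0j})$ for all $i,j$. This is the stated equation.

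Q.E.D.

**Appendix F: Proof of Theorem 3**

We work with $h=-\log q$, which adds across subtypes. The disease odds are $e^h-1$.

Fix $z\in\mathcal X$ and $t>0$. By (R1) and (R2), the null contains the table with $h=\eta_z$, where

$$\eta_z(x)=1+t\,\#\{i:x_i=z_i\}.$$

Rescaling its odds shows that, for every $s>0$, the null also contains the table with $h=g_z(\cdot\,;s)$, where

$$g_z(x;s)=\log\Big(1+(e^s-1)\,\frac{e^{\eta_z(x)}-1}{e^{\eta_z(z)}-1}\Big).$$

We have $g_z(z;s)=s$. For $x\ne z$ the fraction is at most $e^{-t}$, so $0\le g_z(x;s)\le e^{s-t}$.

Now let $h$ be any function with values in $[\alpha,\beta]$, where $\alpha>0$. Choose $t$ so large that $|\mathcal X|e^{\beta-t}\le\alpha/2$. The continuous map

$$(s_x)_{x\in\mathcal X}\mapsto\Big(h(x)-\sum_{z\ne x}g_z(x;s_z)\Big)_{x\in\mathcal X}$$

sends $[\alpha/2,\beta]^{\mathcal X}$ into itself. By Brouwer's theorem it has a fixed point. At that point $h=\sum_zg_z(\cdot\,;s_z)$, so $e^{-h}$ belongs to the null by (R2).

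Q.E.D.
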